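\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dvol}{\widehat{\dim}_{\textnormal{vol}}}
\newcommand{\dcap}{\widehat{\dim}_{\textnormal{cap}}}
\newcommand{\dth}{\widehat{\dim}_{\theta}}
\newcommand{\dlow}{\widehat{\dim}_{\textnormal{low}}}
\newcommand{\dfit}{\widehat{\dim}_{\textnormal{fit}}}
\newcommand{\Nsep}{N_{\textnormal{sep}}}
\newcommand{\TV}{d_{\textnormal{TV}}}

\begin{document}

\begin{center}
\Large\bf On optimal estimation of the Minkowski dimension
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
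The estimation of the Minkowski dimension of a compact set $S\subset\R^d$ from $n$ random points is studied, with no smoothness assumption on $S$. We give a necessary and sufficient condition for the strong consistency of the volume-based estimator and of K\'egl's estimator. It applies to every sampling distribution and to every sequence of radii tending to zero, data-dependent or not. We then find the asymptotic minimax risk, with its exact constant, over a family of models which together contain every distribution whose compact support has a Minkowski dimension. The volume-based estimator attains it. For instance, if small balls centred in $S$ have probability at least $\delta r^{d'}$, and the volume of the $r$-parallel set lies between $c_1r^{d-\dim(S)}$ and $c_2r^{d-\dim(S)}$, the minimax risk is equivalent to $d'\log(c_2/c_1)/(2\log n)$. Not knowing the lower bound for the probabilities of balls costs a factor $2$, and this factor cannot be improved in general. With no prior information at all, consistent estimation is impossible.
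\end{abstract}

\section{Introduction}

Suppose that $\aleph_n=\{X_1,\dots,X_n\}$ is an iid sample from a distribution $P$ on $\R^d$ with compact support $S$. We ask when, and how accurately, the Minkowski dimension $\dim(S)$ can be recovered from $\aleph_n$. The natural estimators measure the size of the sample at a scale $r_n$. They use either the volume of its $r_n$-parallel set or, as proposed by K\'egl \cite{keg}, the largest number of $r_n$-separated sample points.

\medskip
\noindent\textit{On earlier work}

The closest reference is Cholaquidis, Cuevas and Pateiro-L\'opez \cite{ccp}. Let $V(r)$ be the volume of the $r$-parallel set of $S$, and let $\gamma_n$ be the Hausdorff distance between $\aleph_n$ and $S$. Theorem 1 of \cite{ccp} shows that both estimators are strongly consistent if $r_n\to0$ and
\begin{equation}\label{old}
V\text{ is Lipschitz near }0,\qquad \gamma_n<r_n,\qquad \frac{\gamma_n}{V(r_n-\gamma_n)\log r_n}\to0\quad\text{a.s.}
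\end{equation}
Their Theorem 2 gives the rate $O(1/\log n)$ when $V$ is a polynomial near $0$ and $P$ is standard, in the sense recalled below. The optimal choice of $r_n$ is left open there, and no lower bounds are given.

An early convergence analysis of box-counting algorithms is due to Hunt \cite{hunt}. Eckmann and Ruelle \cite{er} pointed out logarithmic limitations in the estimation of the correlation dimension. Sharper theory is available under structural assumptions. For manifolds, see the minimax bounds of Kim, Rinaldo and Wasserman \cite{krw} and the estimators in \cite{block,ong}. For Ahlfors regular measures, see Schweinhart \cite{sch}. A recent survey is \cite{survey}. We know of no earlier characterization of the admissible radii, and of no earlier determination of the minimax risk for general supports.

\medskip
The paper is arranged as follows. Section \ref{sec:back} collects some background, Section \ref{sec:models} introduces the models, and Section \ref{sec:est} defines the estimators. The results are in Section \ref{sec:res}.
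\begin{itemize}
\item[] Theorem \ref{th:iff} replaces \eqref{old} by a condition which is necessary and sufficient. In particular, the first and third assumptions in \eqref{old} can be deleted, and the second can be relaxed.
\item[] Theorem \ref{th:minimax}, the main result, gives the exact asymptotic minimax risk and a radius $r_n$ that attains it.
\item[] Theorems \ref{th:adapt} and \ref{th:none} describe what can be achieved when the model is not known.
\end{itemize}
Section \ref{sec:concl} contains some conclusions, and Section \ref{sec:aux} an auxiliary lemma.

\section{Some geometric and probabilistic background}\label{sec:back}

\noindent\textit{Volume functions}

We largely keep the notation of \cite{ccp}. Thus $\mu$ is Lebesgue measure, $B(x,r)$ is a closed ball and $\omega_d=\mu(B(0,1))$. For a non-empty compact set $K$, let $B(K,r)$ be the set of points within distance $r$ of $K$, and put $V(K,r)=\mu(B(K,r))$. Let $\Nsep(K,r)$ be the largest size of an $r$-separated subset of $K$. We abbreviate $V(r)=V(S,r)$ and $V_n(r)=V(\aleph_n,r)$. Since $S$ is the support of $P$ and is compact, $\gamma_n\to0$ a.s.

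The following facts are classical; the first goes back to Kneser \cite{kne}.

\begin{lemma}\label{lem:vol}
For $\alpha\ge1$ we have $V(K,\alpha r)\le\alpha^dV(K,r)$. Hence, if $K\subset K'\subset B(K,\gamma)$,
\begin{equation}\label{haus}
V(K,r)\le V(K',r)\le(1+\gamma/r)^dV(K,r).
\end{equation}
Moreover, $\omega_d(r/2)^d\Nsep(K,r)\le V(K,r)\le\omega_d(2r)^d\Nsep(K,r)$.
\end{lemma}

\begin{proof}
Let $K$ be finite, with Voronoi cells $C_x$, $x\in K$. The homothety with centre $x$ and ratio $1/\alpha$ maps $C_x\cap B(x,\alpha r)$ into $C_x\cap B(x,r)$. Summing over $x$ gives the first claim. For general $K$, a finite $\eta$-net of $K$ gives $V(K,\alpha r)\le(\alpha+\eta/r)^dV(K,r)$, and we let $\eta\to0$. Then \eqref{haus} follows from $B(K',r)\subset B(K,r+\gamma)$. Finally, take a largest $r$-separated subset of $K$. The open balls of radius $r/2$ around its points are disjoint, and the balls of radius $2r$ cover $B(K,r)$.
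\end{proof}

\noindent\textit{Two probabilistic tools}

We write $|\nu|$ for the total variation norm of a measure and $\TV(M_0,M_1)=\sup_E|M_0(E)-M_1(E)|$. Let $s_1-s_0=2\kappa>0$. For any statistic $\hat s$ and any laws $M_0,M_1$, Le Cam's inequality reads
\begin{equation}\label{lecam}
\sum_{j=0,1}\int\min\{|\hat s-s_j|,2\kappa\}\,dM_j\ge2\kappa\big(1-\TV(M_0,M_1)\big).
\end{equation}
Indeed, the two integrands add up to at least $2\kappa$, and one integrates against $M_0\wedge M_1$.

We use the marking and mapping theorems for Poisson processes \cite[Ch.~5]{lp}. Also, the laws of two Poisson processes with finite intensity measures $\Lambda_0,\Lambda_1$ are at total variation distance at most $|\Lambda_0-\Lambda_1|$. To see this, couple them through a common process of intensity $\Lambda_0\wedge\Lambda_1$.

\section{The Minkowski dimension and the statistical models}\label{sec:models}

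The Minkowski dimension is
\[
\dim(S)=d-\lim_{r\to0}\frac{\log V(r)}{\log r}.
\]
As in \cite{ccp}, the limit is always assumed to exist. It is convenient to write $r=e^{-t}$, to fix a normalizing constant $\theta>0$, and to put
\[
\Phi(K,t)=\log\big(V(K,e^{-t})/\theta\big)+dt .
\]
Then $\Phi(S,t)/t\to\dim(S)$. By Lemma \ref{lem:vol}, $\Phi(K,\cdot)$ is non-decreasing and $d$-Lipschitz.

\medskip
\noindent\textit{The models}

A model prescribes how light a ball may be, and how slowly the above limit may be approached. Let $g:(0,\infty)\to(0,\infty)$ be continuous, with $g(t)/t$ non-decreasing, and write $d'=\lim_{t\to\infty}g(t)/t\in(0,\infty]$. Let $h:[0,\infty)\to(0,\infty)$ be non-decreasing, with $h(t)/t$ non-increasing and tending to $0$.

\begin{definition}
Given $\delta,t_0>0$ and an interval $I$, the model $\cC$ consists of the distributions $P$ with compact support $S$ such that $\dim(S)\in I$ and, for all $t\ge t_0$,
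\begin{align}
P(B(x,e^{-t}))&\ge\delta e^{-g(t)}\quad\text{for all }x\in S,\label{M}\\
|\Phi(S,t)-t\dim(S)|&\le h(t).\label{V}
\end{align}
The resolution of the model is the number $T_n$ defined by $g(T_n)=\log n$.
\end{definition}

For $g(t)=d't$, condition \eqref{M} reads $P(B(x,r))\ge\delta r^{d'}$. We then say that $P$ is \emph{standard with exponent $d'$}, and $T_n=(\log n)/d'$.

Every $P$ whose compact support has a Minkowski dimension lies in some model. Indeed, $\inf_{x\in S}P(B(x,r))>0$ for each $r$ by compactness, so \eqref{M} holds if $g$ grows fast enough. The left side of \eqref{V}, say $f(t)$, is continuous and $o(t)$. So \eqref{V} holds for the concave function $h(t)=1+\inf_{a>0}\{at+\sup_{v\ge0}(f(v)-av)\}$.

\medskip
\noindent\textit{Measures built on nets}

The next construction is a familiar one; see Falconer, Fraser and K\"aenm\"aki \cite{ffk}. For a compact set $K$ and an integer $k$, let $K_k$ be a maximal $e^{-k-2}$-separated subset of $K$. For an integer $k_0\ge1$, let $\nu(K,k_0)$ be the sum over $k\ge k_0$ of the measures giving mass $2\delta e^{-g(k)}$ to each point of $K_k$.

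\begin{lemma}\label{lem:net}
We have $\#K_k\le C_0e^{\Phi(K,k)}$, with $C_0=\theta(2e^2)^d/\omega_d$. The measure $\nu=\nu(K,k_0)$ has support $K$, and
\begin{equation}\label{net}
\nu\big(B(y,e^{-t}/2)\big)\ge2\delta e^{-g(t)}\qquad\text{for all }y\in K,\ t\ge k_0.
\end{equation}
\end{lemma}

\begin{proof}
The open balls of radius $e^{-k-2}/2$ around the points of $K_k$ are disjoint and lie in $B(K,e^{-k})$. This gives the first claim. If $k=\lfloor t\rfloor$, then $e^{-t}/2>e^{-k-2}$, so $B(y,e^{-t}/2)$ meets $K_k$. This gives \eqref{net}, and hence the claim about the support.
\end{proof}

\section{Some estimators of the Minkowski dimension}\label{sec:est}

\noindent\textbf{The capacity estimator and the volume-based estimator.} These are the estimators studied in \cite{keg} and \cite{ccp}:
\[
\dcap=-\frac{\log\Nsep(\aleph_n,r_n)}{\log r_n},\qquad \dvol=d-\frac{\log V_n(r_n)}{\log r_n}.
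\]
With $r_n=e^{-t_n}$, we also write $\dth=\Phi(\aleph_n,t_n)/t_n$. This is $\dvol$ with $V_n$ replaced by $V_n/\theta$, so the two coincide when $\theta=1$. By Lemma \ref{lem:vol}, any two of these three estimators differ by at most $C/t_n$, where $C$ depends only on $d$ and $\theta$.

\medskip
\noindent\textbf{A one-sided estimator.} When only \eqref{V} is known, we use
\[
\dlow=\sup_{t\ge t_0}\frac{\Phi(\aleph_n,t)-h(t)}{t}.
\]

\noindent\textbf{An estimator with no tuning parameters.} Take $\theta=1$. Call a positive integer $J\le\sqrt{\log n}$ feasible if some $\sigma\in\R$ satisfies
\begin{equation}\label{fit}
|\Phi(\aleph_n,t)-\sigma t|\le J\qquad\text{for all }t\in[J,(\log n)/J].
\end{equation}
Let $\dfit$ be the least such $\sigma$ for the least feasible $J$, and $0$ if no $J$ is feasible. This selection rule is in the spirit of Lepski's method \cite{lep}.

\section{Consistency and optimality results}\label{sec:res}

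\subsection{A necessary and sufficient condition for consistency}

Consider the deterministic function
\[
W_n(r)=\int_{\R^d}\min\{1,nP(B(x,r))\}\,dx\le V(r).
\]
It plays the role of the expected number of occupied boxes in an urn scheme. The proof of part (a) below adapts the usual argument for occupancy counts, based on a variance bound and monotonicity; see Karlin \cite{kar}.

\begin{theorem}\label{th:iff}
Let $P$ be any distribution whose compact support $S$ has a Minkowski dimension. With probability one, the following statements hold simultaneously for all positive sequences $r_n\to0$.

(a) $\sup_{n\ge1}|\log(V_n(r)/W_n(r))|=O(\log\log(1/r))$ as $r\to0$.

(b) Each of $\dvol$ and $\dcap$ converges to $\dim(S)$ if and only if, for every $\eps>0$,
\begin{equation}\label{C}
\mu\{x:\ nP(B(x,r_n))\ge r_n^{\eps}\}\ \ge\ r_n^{\eps}\,V(r_n)\qquad\text{for all large }n.
\end{equation}

(c) They converge if, for every $\eps>0$, $\gamma_n\le r_n^{1-\eps}$ for all large $n$. In particular, $\gamma_n<r_n$ suffices.

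(d) If $P$ is standard with exponent $d'$, they converge whenever
\begin{equation}\label{thr}
\limsup_{n\to\infty}\frac{\log(1/r_n)}{\log n}\le\frac1{d'}.
\end{equation}
Every compact $S$ with $0<\dim(S)<d'$ is the support of such a $P$ for which \eqref{thr} is also necessary.
\end{theorem}

\begin{proof}
(a) Let $\mathbb I_x$ be the indicator that $B(x,r)$ meets $\aleph_n$, so that $V_n(r)=\int\mathbb I_x\,dx$. Since $(1-e^{-1})\min\{1,np\}\le1-(1-p)^n\le\min\{1,np\}$, we have
\begin{equation}\label{mean}
(1-e^{-1})W_n(r)\le\E V_n(r)\le W_n(r).
\end{equation}
If $\|x-y\|>2r$ and the two balls have probabilities $p,p'$, then
\[
\operatorname{Cov}(\mathbb I_x,\mathbb I_y)=(1-p-p')^n-(1-p)^n(1-p')^n\le0.
\]
Otherwise the covariance is at most $\E\mathbb I_x$. Hence $\operatorname{Var}V_n(r)\le\omega_d(2r)^d\,\E V_n(r)$.

Fix an integer $k\ge2$ and put $U_n=V_n(e^{-k})/(\omega_de^{-dk})$ and $m_n=\E U_n$. Then $U_1=1$, the sequence $U_n$ is non-decreasing and bounded, and $\operatorname{Var}U_n\le2^dm_n$. The last bound passes to the limit $n=\infty$. Split the positive integers into the intervals
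\[
N_{-1}=\{n:m_n<k^2\},\qquad N_j=\{n:2^jk^2\le m_n<2^{j+1}k^2\},\quad j\ge0.
\]
The right endpoint of an unbounded interval is taken to be $\infty$. At each endpoint of a non-empty $N_j$, $j\ge0$, Chebyshev's inequality gives $\Pb(|U_n-m_n|>m_n/2)\le2^{d+2-j}k^{-2}$. At the right endpoint of $N_{-1}$ it gives $\Pb(U_n>2k^2)\le2^dk^{-2}$.

These bounds are summable in $(j,k)$. So, almost surely, none of these events occurs for large $k$. By monotonicity we then have $1/4\le U_n/m_n\le3$ on each $N_j$, $j\geq 0$, and $k^{-2}\le U_n/m_n\le2k^2$ on $N_{-1}$. For $e^{-k-1}\le r\le e^{-k}$, Lemma \ref{lem:vol} shows that $V_n(r)$ and $\E V_n(r)$ are within a factor $e^d$ of their values at $e^{-k}$. Together with \eqref{mean}, this proves (a).

(b) By (a) and Lemma \ref{lem:vol}, either estimator converges to $\dim(S)$ if and only if, for every $\eps>0$, $W_n(r_n)\ge r_n^\eps V(r_n)$ for large $n$. If $\mu_n(\eps)$ denotes the left side of \eqref{C}, then
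\[
r_n^\eps\mu_n(\eps)\le W_n(r_n)\le\mu_n(\eps)+r_n^\eps V(r_n).
\]
Thus \eqref{C} gives $W_n(r_n)\ge r_n^{2\eps}V(r_n)$. Conversely, $W_n(r_n)\ge r_n^{\eps/2}V(r_n)\ge2r_n^\eps V(r_n)$ gives \eqref{C}.

(c) By \eqref{haus}, $0\le\log(V(r_n)/V_n(r_n))\le d\log(1+r_n^{-\eps})$ for large $n$, and $\eps$ is arbitrary.

(d) For $x\in B(S,r_n/2)$ and large $n$, \eqref{thr} gives $nP(B(x,r_n))\ge n\delta(r_n/2)^{d'}\ge r_n^\eps$. Since $V(r_n/2)\ge2^{-d}V(r_n)$, condition \eqref{C} holds.

For the converse, let $s=\dim(S)$ and take $g(t)=d't$ in Lemma \ref{lem:net}. The measure $\nu(S,1)$ is finite, and its normalization $P$ is standard with exponent $d'$. The function $\min\{1,\cdot\}$ is subadditive, so
\[
W_n(r)\le\omega_dr^d\sum_{k\ge1}C_0e^{\Phi(S,k)}\min\{1,Cne^{-d'k}\}\le r^d\,n^{s/d'+o(1)}.
\]
By (a), $\dvol\le(s/d'+o(1))\log n/\log(1/r_n)+o(1)$. If \eqref{thr} fails, the lower limit of the right side is less than $s$.
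\end{proof}

\begin{remark}
The exceptional null set does not depend on $(r_n)$, so the theorem covers radii chosen from the data. To compare it with \eqref{old}, note that if $\mu(S)=0$, the Lipschitz assumption forces $V(r)=O(r)$. It thus excludes every set with $d-1<\dim(S)<d$. The assumption $\gamma_n<r_n$ is not necessary either. If $P$ has density proportional to $\|x\|^p$ on $B(0,1)$, with $p>0$, then \eqref{C} holds for $r_n=n^{-1/d}$, whereas $\gamma_n$ is at least of order $n^{-1/(d+p)}$ in probability.
\end{remark}

\subsection{The exact minimax risk}

The lower bound needs sets whose volume function is prescribed up to a factor close to $1$. The next two lemmas provide them. Fix $s\in(0,d)$ and put $q=d/(d-s)>1$, so that $dq=d+sq$.

For each integer $m\ge0$, let $G_m$ be a maximal $(m+1)e^{-qm}$-separated subset of $B(0,e^{-m})$. The set $G=\{0\}\cup\bigcup_mG_m$ is compact. Taking $m=\lfloor\log(1/\|x\|)\rfloor$, we see that for each $a\in(0,q)$,
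\begin{equation}\label{dense}
\operatorname{dist}(x,G)\le\|x\|^a/2\qquad\text{when $\|x\|$ is small enough}.
\end{equation}
Comparing volumes gives $\#G_m\le Ce^{sqm}(m+1)^{-d}$. With $M=\lceil(t+\log t)/q\rceil$, it follows that
\begin{equation}\label{thin}
V(G,e^{-t})\le\omega_d(e^{-M}+e^{-t})^d+Ce^{-dt}e^{sqM}M^{-d}=o(e^{-(d-s)t}).
\end{equation}

For $0<\beta\le(d-s)/2$, let $\mathcal F_\beta$ be the class of non-decreasing $\beta$-Lipschitz functions $F$ on $[0,\infty)$ with $F(0)=0$. For such $F$, the function $u(t)=t/q-F(t)/d$ is an increasing bijection of $[0,\infty)$. The difference quotients of $u^{-1}$ lie in $[q,q_\beta]$, where $q_\beta=d/(d-s-\beta)$. Define
\[
\lambda_F(x)=c\exp\big(d\,u^{-1}(\log(1/\|x\|))\big)\quad\text{for }0<\|x\|<1,
\]
and $\lambda_F=0$ elsewhere. The constant $c>0$ is fixed by
\begin{equation}\label{c}
\int_{\R^d}\big(1-\exp(-c\,\omega_d\|y\|^{-dq})\big)\,dy=\theta.
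\end{equation}
Let $\Pi_F$ be a Poisson process of intensity $\lambda_F$. It accumulates only at $0$, so $G\cup\Pi_F$ is compact.

\begin{lemma}\label{lem:random}
For every $\eta>0$ there are $t_1$ and $\beta$ such that, for all $F\in\mathcal F_\beta$,
\[
\Pb\big(|\Phi(G\cup\Pi_F,t)-st-F(t)|\le\eta\ \text{ for all }t\ge t_1\big)\ge1-\eta.
\]
\end{lemma}

\begin{proof}
Put $r=e^{-t}$ and $R=e^{-u(t)}$. Then $R^d=e^{-(d-s)t+F(t)}$, and the quantity to be bounded is
\[
\Delta(t)=\log\frac{V(G\cup\Pi_F,r)}{\theta R^d}.
\]
Note that $R\le e^{-t/(2q)}$ and $(r/R)^d\le e^{-st}$. Let $Y=R^{-d}\mu\big(\bigcup_{x\in\Pi_F}B(x,r)\big)$. Then
\[
\E Y=\int_{\R^d}\Big(1-\exp\Big(-\int_{B(Ry,r)}\lambda_F\Big)\Big)dy .
\]
Since $t=u^{-1}(\log(1/R))$, for $0<\|x\|<1$ we have $r^d\lambda_F(x)=c(\|x\|/R)^{-dq(x)}$ with $q(x)\in[q,q_\beta]$.

Take any sequence of pairs $(t,F)$ with $t\to\infty$, $F\in\mathcal F_\beta$ and $\beta\to0$. For fixed $y\ne0$, the inner integral tends to $c\,\omega_d\|y\|^{-dq}$. For $\|y\|\ge2$ it is at most $c\,\omega_d(\|y\|/2)^{-dq}$, which is integrable at infinity. By dominated convergence and \eqref{c}, $\E Y\to\theta$. As the sequence was arbitrary, this convergence is uniform in $F$.

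Two points at distance greater than $2r$ are covered independently. Therefore
\[
\operatorname{Var}Y\le\omega_d(2r/R)^d\,\E Y\le Ce^{-st}.
\]
By \eqref{thin}, $Y\le\theta e^{\Delta(t)}\le Y+o(1)$, uniformly in $F$. Chebyshev's inequality now gives $\Pb(|\Delta(t)|>\eta/2)\le C_\eta e^{-st}$ for $t$ large and $\beta$ small. Sum this bound over the grid $t_1+i\eta/(2d)$, $i\ge0$. The sum is less than $\eta$ for large $t_1$. This suffices, because $\Delta$ is the difference of two non-decreasing $d$-Lipschitz functions and so is $d$-Lipschitz.
\end{proof}

We apply this to two profiles which agree up to a time $\tau$. Given $\eps\in(0,1/4)$ and a large $\tau$, set
\[
\kappa=(1-\eps)\frac{h(\tau)}{\tau},\qquad F_0(t)=\kappa\min\{t,\tau\},\qquad F_1(t)=2\kappa t-\kappa\min\{t,\tau\}.
\]
For $j=0,1$, put $s_j=s+2j\kappa$ and $\lambda_j=\lambda_{F_j}$. Both profiles lie in $\mathcal F_{2\kappa}$, and $\kappa\to0$ as $\tau\to\infty$. The monotonicity of $h(t)$ and of $h(t)/t$ gives
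\begin{equation}\label{band}
|st+F_j(t)-s_jt|=\kappa\min\{t,\tau\}\le(1-\eps)h(t).
\end{equation}
The intensities $\lambda_0$ and $\lambda_1$ coincide outside
\[
D=\{x:0<\|x\|<\varrho\},\qquad\varrho=\exp(-\tau/q+\kappa\tau/d).
\]
Since $F_0\le F_1$, on $D$ we have
\begin{equation}\label{int}
c\|x\|^{-d-sq}\le\lambda_0(x)\le\lambda_1(x)\le c\|x\|^{-d-sq-\zeta},\qquad\text{where }\zeta=d(q_{2\kappa}-q)\to0 .
\end{equation}

\begin{lemma}\label{lem:pair}
There is $t_*$, depending only on $d,s,\theta,h$, with the following property. For each $\eps\in(0,1/4)$ and all large $\tau$ there is a deterministic compact set $K$, with $G\subset K\subset B(0,1)$, such that Poisson processes $\Pi_j$ on $D$ of intensities $\lambda_j$ satisfy
\[
\sum_{j=0,1}\Pb\big(|\Phi(K\cup\Pi_j,t)-s_jt|>h(t)\ \text{ for some }t\ge t_*\big)\le4\eps.
\]
In particular, $\Phi(K,t)\le st+h(t)$ for all $t\ge t_*$.
\end{lemma}

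\begin{proof}
Let $t_*$ be the threshold in Lemma \ref{lem:random} for $\eta=\min\{h(0)/3,1/2\}$. Let $t_1\ge t_*$ be a threshold for $\eta=\eps\min\{h(0),1\}$. At first take $K$ random, equal to the union of $G$ and a Poisson process of intensity $\lambda_0$ outside $D$, independent of $\Pi_0,\Pi_1$. Then $K\cup\Pi_j$ has the law of $G\cup\Pi_{F_j}$.

Let $E_j$ be the event that $|\Phi(K\cup\Pi_j,t)-s_jt|>h(t)$ for some $t\ge t_1$. By Lemma \ref{lem:random} and \eqref{band}, $\Pb(E_j)\le\eps$ for large $\tau$.

Now consider $t\in[t_*,t_1]$. Since $0\in K$, inequality \eqref{haus} gives
\[
0\le\Phi(K\cup\Pi_j,t)-\Phi(K,t)\le d\log(1+e^{t_1}\varrho).
\]
This bound and $\kappa t_1$ both tend to $0$ as $\tau\to\infty$. Let $E$ be the event that $|\Phi(K,t)-st|\le2h(0)/3$ throughout $[t_*,t_1]$. It depends only on $K$. For large $\tau$, the choice of $t_*$ gives $\Pb(E)\ge1/2$. Moreover, on $E$ we have $|\Phi(K\cup\Pi_j,t)-s_jt|\le h(0)\le h(t)$ throughout $[t_*,t_1]$, whatever $\Pi_j$ is.

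Since $\Pb(E_0|E)+\Pb(E_1|E)\le4\eps$, some realization of $K$ in $E$ satisfies $\Pb(E_0|K)+\Pb(E_1|K)\le4\eps$. This is the required set. The last assertion follows from $4\eps<1$ and $K\subset K\cup\Pi_0$.
\end{proof}

We can now state the main result. For an estimator $\hat s=\hat s(X_1,\dots,X_n)$, write
\[
\mathcal R_n(\hat s,\cC)=\sup_{P\in\cC}\E_P|\hat s-\dim(S)|.
\]

\begin{theorem}\label{th:minimax}
Assume that $I$ has an interior point $s$ with $0<s<\min\{d,d'\}$. There is $t_*$, depending only on $d,s,\theta,\delta,g,h$, such that the following holds for every $t_0\ge t_*$.

(a) With $r_n=e^{-t_n}$ and $t_n=T_n-2\sqrt{T_n}$,
\[
\mathcal R_n(\dth,\cC)\le(1+o(1))\frac{h(T_n)}{T_n}.
\]
If $h$ is unbounded, $\dvol$ and $\dcap$ satisfy the same bound.

(b) No estimator does better:
\[
\inf_{\hat s}\mathcal R_n(\hat s,\cC)=(1+o(1))\frac{h(T_n)}{T_n}.
\]
\end{theorem}

The proof of (b) uses two priors with matching moments, together with Poissonization. This method is due to Lepski, Nemirovski and Spokoiny \cite{lns}, and was developed for the support size of a discrete distribution in \cite{rrss} and by Wu and Yang \cite{wy}. Here it is applied at all small scales at once, under the geometric constraints \eqref{M} and \eqref{V}.

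\begin{proof}
Write $T=T_n$, which tends to infinity.

(a) This part holds for every $t_0>0$ and every $I$. Put $\rho=e^{-(T-\sqrt T)}$. Since $g(t)/t$ is non-decreasing, for large $n$ we have $\log n\ge g(1)T$ and
\[
g(T-\sqrt T)\le(1-T^{-1/2})\log n\le\log n-\sqrt{g(1)\log n}.
\]
Take a maximal family of disjoint balls of radius $\rho$ centred in $S$. By \eqref{M} it has at most $n/\delta$ members. If all of them meet $\aleph_n$, then $\gamma_n\le3\rho$. So, uniformly over $\cC$,
\[
\Pb(\gamma_n>3\rho)\le\frac n\delta\exp\big(-\delta e^{\sqrt{g(1)\log n}}\big)=O(n^{-2}).
\]
By \eqref{haus}, outside this event,
\begin{equation}\label{close}
0\le\Phi(S,t)-\Phi(\aleph_n,t)\le d\log(1+3e^{-\sqrt T})=o(1)\qquad\text{for all }t\le t_n.
\end{equation}
Then \eqref{V} gives $|\dth-\dim(S)|\le(h(t_n)+o(1))/t_n\le(1+o(1))h(T)/T$.

On the exceptional event the error is bounded, since $\log(\omega_d/\theta)\le\Phi(\aleph_n,t_n)\le dt_n+h(t_n)$. Its contribution is negligible, because $h(T)/T\ge h(0)g(1)/\log n$. Finally, if $h$ is unbounded then $1/t_n=o(h(T)/T)$, which gives the claim for $\dvol$ and $\dcap$.

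\medskip
(b) Enlarge the $t_*$ of Lemma \ref{lem:pair} to a positive integer such that
\begin{equation}\label{tstar}
2\delta C_0\sum_{k\ge t_*}e^{sk+h(k)-g(k)}\le1.
\end{equation}
This is possible because $s<d'$ and $h(k)=o(k)$. Fix $\eps\in(0,1/4)$ with $(1-\eps)d'>s$, and then $s'\in(s,(1-\eps)d')$. Put $a=(1-\eps)q$ and $b=\eps/(1+\eps)$, and fix an integer $L\ge1/b$. Below, $n$ is large and constants do not depend on $n$.

Apply Lemma \ref{lem:pair} with $\tau=(1+4\eps)T$. By Lemma \ref{lem:net} and \eqref{tstar}, $|\nu(K,t_*)|\le1$. Its normalization $Q$ is therefore a probability measure with support $K$ which satisfies \eqref{net} for $t\ge t_*$.

\smallskip
\textit{Step 1: the basic masses.} For $x\in D$ put
\[
v(x)=a\log(1/\|x\|),\qquad m(x)=2\delta e^{-g(v(x))}.
\]
Since $(1-\eps)(1+4\eps)\ge1+2\eps$ and $\kappa\to0$,
\begin{equation}\label{deep}
v(x)\ge a\log(1/\varrho)\ge(1+\eps)T .
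\end{equation}
Hence $g(v(x))\ge(1+\eps)\log n$, that is, $ne^{-g(v(x))}\le e^{-bg(v(x))}$. Also $g(v(x))\ge s'v(x)/(1-\eps)=s'q\log(1/\|x\|)$, because $g(t)/t\to d'$. Therefore
\begin{equation}\label{light}
m(x)\le2\delta\|x\|^{s'q},\qquad n\,m(x)\le2\delta\|x\|^{bs'q}.
\end{equation}

\textit{Step 2: the two priors.} Let $A(x)=\lambda_1(x)/\lambda_0(x)$, which lies in $[1,\|x\|^{-\zeta}]$ by \eqref{int}. Lemma \ref{lem:mom} in Section \ref{sec:aux} provides measures $\pi_{0,x}$ and $\pi_{1,x}$ on $[1,C_LA(x)]$. They have total masses $1$ and $A(x)$, and the same moments of orders $1,\dots,L$.

Take a Poisson process of pairs $(x,w)$, $x\in D$, with intensity $\lambda_0(x)\,dx\,\pi_{j,x}(dw)$. Its locations form a Poisson process $\Pi_j$ of intensity $\lambda_j$. Let $\xi_j$ give mass $w\,m(x)$ to $x$ for each pair $(x,w)$. By \eqref{int} and \eqref{light},
\begin{equation}\label{mass}
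\E|\xi_j|\le C_L\int_D\lambda_1Am\le C\int_D\|x\|^{-d+(s'-s)q-2\zeta}dx\to0,
\end{equation}
since $\zeta\to0$ and $\varrho\to0$. Define the random distribution
\[
P_j=\frac{Q+\xi_j}{1+|\xi_j|},
\]
whose support is $S_j=K\cup\Pi_j$.

We claim that $(Q+\xi_j)(B(x,e^{-t}))\ge2\delta e^{-g(t)}$ for all $x\in S_j$ and $t\ge t_*$. For $x\in K$ this follows from \eqref{net}. Let $x\in\Pi_j$. If $t\le v(x)$, then by \eqref{dense} the ball contains $B(y,e^{-t}/2)$ for some $y\in G\subset K$, and \eqref{net} applies again. If $t>v(x)$, the atom at $x$ suffices, since $m(x)\ge2\delta e^{-g(t)}$.

Thus $P_j$ satisfies \eqref{M} whenever $|\xi_j|\le1$. Note also that the bound $|\Phi(S_j,t)-s_jt|\le h(t)$, for all $t\ge t_*$, implies both $\dim(S_j)=s_j$ and \eqref{V}. By Lemma \ref{lem:pair} and \eqref{mass},
\begin{equation}\label{good}
\sum_{j=0,1}\Pb\big(P_j\notin\cC\ \text{ or }\ \dim(S_j)\ne s_j\big)\le4\eps+o(1).
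\end{equation}

\textit{Step 3: the samples cannot be told apart.} Let $M_j$ be the law of a sample of size $n$ from $P_j$, averaged over the randomness of $P_j$. We show that $\TV(M_0,M_1)\to0$.

Given $\xi_j$, let $Z_j$ be a Poisson random measure of intensity $2n(Q+\xi_j)$. List its points, with multiplicity, in uniformly random order. Given $\xi_j$ and their number, they are iid with law $P_j$. Their number is at least $n$ with probability tending to one. So it is enough to show that the laws of $Z_0$ and $Z_1$ are at distance $o(1)$.

The measure $Z_j$ is the sum of two independent parts. The part of intensity $2nQ$ has the same law for both values of $j$. The other part is described by the pairs $(x,k)$, where $x\in\Pi_j$ is observed $k\ge1$ times. By the marking and mapping theorems, these pairs form a Poisson process with intensity
\[
\Lambda_j(dx,\{k\})=\lambda_0(x)\,dx\int e^{-z}\frac{z^k}{k!}\,\pi_{j,x}(dw),\qquad z=2n\,m(x)\,w .
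\]
Its total mass is at most $2n\E|\xi_j|<\infty$. By \eqref{light},
\[
z\le\bar z(x):=4\delta C_L\|x\|^{bs'q-\zeta}\le1\qquad\text{on }D.
\]
Expand $e^{-z}z^k/k!=\sum_{i\ge0}(-1)^iz^{k+i}/(k!\,i!)$. Since $k\ge1$, the terms with $k+i\le L$ have the same integral under $\pi_{0,x}$ and $\pi_{1,x}$. The absolute values of the remaining terms, summed over $k$ and $i$, total at most $e^2\bar z(x)^{L+1}$. Using $b(L+1)\ge1$, we obtain
\[
|\Lambda_0-\Lambda_1|\le e^2\int_D(\lambda_0+\lambda_1)\,\bar z^{\,L+1}\le C\int_D\|x\|^{-d+(s'-s)q-(L+2)\zeta}dx\to0 .
\]
The bound for Poisson processes in Section \ref{sec:back} now gives $\TV(M_0,M_1)\to0$.

\smallskip
\textit{Step 4: conclusion.} For any estimator $\hat s$, \eqref{good} shows that the left side of \eqref{lecam} is at most $2\mathcal R_n(\hat s,\cC)+2\kappa(4\eps+o(1))$. Hence, uniformly in $\hat s$,
\[
\mathcal R_n(\hat s,\cC)\ge(1-4\eps-o(1))\,\kappa\ge(1-4\eps-o(1))\,\frac{1-\eps}{1+4\eps}\,\frac{h(T)}{T}.
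\]
Since $t_*$ does not depend on $\eps$, we may let $\eps\to0$. Together with (a), this proves (b).
\end{proof}

\begin{remark}
Suppose that $P(B(x,r))\ge\delta r^{d'}$ on $S$ and $c_1\le V(r)/r^{d-\dim(S)}\le c_2$ for $r\le r_0$, where $0<c_1<c_2$ and $r_0$ is small. This is the model with $g(t)=d't$, $\theta=\sqrt{c_1c_2}$ and $h\equiv\frac12\log(c_2/c_1)$. Its minimax risk is
\[
(1+o(1))\,\frac{d'\log(c_2/c_1)}{2\log n}.
\]
Lighter balls give slower rates. For $g(t)=e^t-1$ and $h\equiv H$, the risk is equivalent to $H/\log\log n$.
\end{remark}

\begin{remark}
The optimal radius in (a) does not depend on $h$. The asymptotic risk depends neither on $d$ nor on $I$. In particular, knowing in advance that $\dim(S)$ lies in a fixed, arbitrarily short interval brings no first-order gain.
\end{remark}

\subsection{Some results when the model is unknown}

The radius in Theorem \ref{th:minimax} depends on $g$. The next result gives the cost of not knowing $g$. Its first assertion puts no condition on the way $P$ distributes its mass over $S$.

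\begin{theorem}\label{th:adapt}
(a) If $S$ satisfies \eqref{V}, then $\dlow$ increases a.s.\ to $\dim(S)$, for every $P$ with support $S$. Moreover, for every $g$ and $\delta$,
\[
\mathcal R_n(\dlow,\cC)\le(2+o(1))\frac{h(T_n)}{T_n}.
\]

(b) The factor $2$ cannot be reduced in general. Let $h\equiv H$, and write $\cC_{d'}$ for the model with $g(t)=d't$, the other parameters being fixed. Suppose that $\cC_{d_1}$ satisfies the assumptions of Theorem \ref{th:minimax}, and that $\mathcal R_n(\hat s_n,\cC_{d_1})=O(1/\log n)$. Then
\[
\liminf_{d'\to\infty}\ \liminf_{n\to\infty}\ \frac{\log n}{d'H}\,\mathcal R_n(\hat s_n,\cC_{d'})\ge2 .
\]
\end{theorem}

\begin{proof}
(a) The estimator is non-decreasing in $n$. Since $\Phi(\aleph_n,t)\le\Phi(S,t)$, condition \eqref{V} gives $\dlow\le\dim(S)$. For fixed $t\ge t_0$, we have $\Phi(\aleph_n,t)\to\Phi(S,t)$ by \eqref{haus}. So the limit of $\dlow$ is at least $\dim(S)-2h(t)/t$, and we let $t\to\infty$. The risk bound follows from Theorem \ref{th:minimax}(a) and
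\[
0\le\dim(S)-\dlow\le|\dim(S)-\dth|+h(t_n)/t_n .
\]

(b) Fix $\eps\in(0,1/4)$ and take $d'\ge d_1$ so large that $(1+\eps)(1-d/d')>1$. Put $T=(\log n)/d'$ and apply Lemma \ref{lem:pair} with $\tau=(1+4\eps)T$. As $\lambda_0\le\lambda_1$, the two processes can be coupled so that $\Pi_0\subset\Pi_1$. Since $4\eps<1$, some realization gives deterministic sets $S_0\subset S_1\subset B(0,1)$ which satisfy \eqref{V} for $t\ge t_*$ and have dimensions $s$ and $s+2\kappa$. By \eqref{dense} and \eqref{deep}, every point of $S_1$ is within $e^{-(1+\eps)T}/2$ of $S_0$.

Let $P_0$ be the normalization of $\nu(S_0,t_*)$, built with $g(t)=d_1t$. By \eqref{tstar}, it satisfies \eqref{net} for this $g$, and so $P_0\in\cC_{d_1}$. Let $\xi=\nu(S_1,k_0)$, built with $g(t)=d't$ and $k_0=\lfloor(1+\eps)T\rfloor$. Then
\[
|\xi|\le C\sum_{k\ge k_0}e^{(d-d')k}=O\big(n^{-(1+\eps)(1-d/d')}\big)=o(1/n).
\]
The distribution $P_1=(P_0+\xi)/(1+|\xi|)$ has support $S_1$. It satisfies \eqref{M} with exponent $d'$: use \eqref{net} for $P_0$ when $t\le k_0$, and for $\xi$ when $t\ge k_0$. Thus $P_1\in\cC_{d'}$, and $\TV(P_0^n,P_1^n)\le n|\xi|\to0$. By \eqref{lecam},
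\[
\mathcal R_n(\hat s_n,\cC_{d_1})+\mathcal R_n(\hat s_n,\cC_{d'})\ge(2-o(1))\kappa=(2-o(1))\,\frac{1-\eps}{1+4\eps}\,\frac{d'H}{\log n}.
\]
The first term is at most $C'/\log n$, with $C'$ independent of $d'$. Multiply by $\log n/(d'H)$ and let $n\to\infty$, then $d'\to\infty$, and finally $\eps\to0$.
\end{proof}

It remains to consider the case where $h$ is unknown too. Part (a) below gives the rate of \cite[Th.~2]{ccp} without polynomial volume and without knowledge of any constant. Part (b) uses the classical small-contamination argument of one-sided inference; compare Donoho \cite{don}.

\begin{theorem}\label{th:none}
(a) If $P$ is standard with some exponent, and $V(r)/r^{d-\dim(S)}$ stays between two positive constants as $r\to0$, then $|\dfit-\dim(S)|=O(1/\log n)$ a.s.

(b) No sequence of estimators converges in probability to $\dim(S)$ for every $P$ whose support is either finite or equal to $[0,1]^d$.
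\end{theorem}

\begin{proof}
(a) The distribution lies in a model with $\theta=1$, $h\equiv H$ and $g(t)=d't$. Let $J_0=\lceil\max\{H+1,t_0,2d'\}\rceil$. For large $n$ we have $(\log n)/J_0\le T_n/2\le t_n$. By \eqref{close} and the Borel--Cantelli lemma, almost surely \eqref{fit} holds with $J=J_0$ and $\sigma=\dim(S)$ for all large $n$. The selected $J$ is then at most $J_0$, so its interval also contains $t=(\log n)/J_0$. Comparing the two inequalities at this point gives $|\dfit-\dim(S)|\le2J_0^2/\log n$.

(b) Suppose that $\hat s_n$ is consistent for all finitely supported distributions. Let $(y_k)$ be a dense sequence in $[0,1]^d$, and let $P_1$ be the point mass at $y_1$. Given $P_k$, with finite support, choose $n_k>n_{k-1}$ such that $P_k^{n_k}(\hat s_{n_k}<1/2)\ge3/4$. Let $P_{k+1}$ be the mixture of $P_k$ with the point mass at $y_{k+1}$, the latter having weight $2^{-k-2}/n_k$.

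Then $P_k$ converges in total variation to a distribution $P$ which charges every $y_k$, and $\TV(P,P_k)\le1/(4n_k)$. Hence $P^{n_k}(\hat s_{n_k}<1/2)\ge1/2$ for all $k$, although the support of $P$ is $[0,1]^d$.
\end{proof}

\begin{remark}
All the supports in (b) have a polynomial volume function near $0$. So, even for such sets, no data-driven rule can produce radii satisfying \eqref{old}, or \eqref{C}, for every $P$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The consistency of the volume-based estimator and of K\'egl's estimator is decided by condition \eqref{C}, which involves no regularity of the support. Taking $r_n$ slightly above the radius at which the lightest admissible ball has probability of order $1/n$ makes the volume-based estimator asymptotically minimax, with the exact constant. For the Minkowski dimension, this answers in the minimax sense the question on the choice of $r_n$ raised in \cite{ccp}.

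The lower bound is proved when the constraints \eqref{M} and \eqref{V} are imposed below a sufficiently small fixed radius. It uses countable supports, so it does not rule out faster rates in narrower models, such as the manifolds in \cite{krw}. The correlation and pointwise dimensions, also studied in \cite{ccp}, have not been treated here.

\section{An auxiliary result regarding moments}\label{sec:aux}

\begin{lemma}\label{lem:mom}
Let $L\ge1$ be an integer and $C_L=(L+1)^{L+1}$. For each $A\ge1$ there are positive measures $\pi_0,\pi_1$ on $[1,C_LA]$, depending measurably on $A$, with total masses $1$ and $A$, such that $\int w^kd\pi_0=\int w^kd\pi_1$ for $k=1,\dots,L$.
\end{lemma}

\begin{proof}
Put $\ell=(L+1)^LA$ and $w_i=1+i\ell\in[1,C_LA]$ for $i=0,\dots,L$. Let $\sigma$ be the signed measure with mass
\[
\sigma_i=\prod_{k\ne i}\frac{w_k}{w_k-w_i}
\]
at $w_i$. By Lagrange interpolation, $\int f\,d\sigma=f(0)$ for every polynomial $f$ of degree at most $L$. So $\sigma(\R)=1$, and the moments of $\sigma$ of orders $1,\dots,L$ vanish.

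Clearly $\sigma_0>0$. For $i\ge1$, the factor with $k=0$ has modulus at most $1/\ell$, and each other factor has modulus at most $L+1$. The negative part of $\sigma$ therefore satisfies $|\sigma^-|\le L(L+1)^{L-1}/\ell\le1/A$. Let $\pi_0$ be $(A-1)\sigma^-$ plus an atom at $1$ of mass $1-(A-1)|\sigma^-|\ge0$. Then $\pi_0$ and $\pi_1=\pi_0+(A-1)\sigma$ are positive and have the required properties.
\end{proof}

\end{document}
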